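# NON-REAL GALERKIN VALUES IN THE BLOCK GALERKIN INVERSE ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Petrov–Galerkin form of Fattebert's block Rayleigh Quotient Iteration for the $p$ lowest eigenpairs of $Au=\lambda Bu$, with $B$ symmetric positive definite and $B^{-1}A$ symmetric. Near a multiple eigenvalue the projected problem can have non-real eigenvalues, and we ask whether they disappear as the iteration converges. We assume that the start is close to the wanted subspace, that each correction equation projects out a single cluster, and that the coupling by $B$ of each wanted eigenspace to the unwanted eigenvectors has full rank. At a double eigenvalue we find a necessary and sufficient condition for the non-real values to disappear for almost every start. For generic $B$ it is $\lambda_{p+1}<\lambda_{p+2}$. When it fails, a positive proportion of the starts give non-real values at every step. The same persistence holds for any multiple eigenvalue whose eigenspace is irreducible under a symmetry group of $A$ and $B$.

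**Key words.** Block Rayleigh Quotient Iteration, Petrov–Galerkin procedure, multiple eigenvalues, complex Ritz values.

**AMS subject classifications.** 65F15, 37N30.

## 1. Introduction.

Compact finite difference schemes for Schrödinger operators lead to eigenvalue problems

$$Au=\lambda Bu$$

in which $B$ is symmetric positive definite and $S=B^{-1}A$ is symmetric, while $A$ is not. A typical case is $A=-\Delta_h+B\,\mathrm{diag}(v)$, where the symmetric matrix $\Delta_h$ commutes with $B$. Let $\lambda_1\le\dots\le\lambda_p<\lambda_{p+1}\le\dots\le\lambda_N$ be the eigenvalues, and let $\mathcal E_0$ be the invariant subspace belonging to the first $p$ of them.

Fattebert [8] computes $\mathcal E_0$ by a block Rayleigh Quotient Iteration in which each correction equation is projected against a window of neighbouring Ritz vectors. His convergence theorem uses the Rayleigh–Ritz procedure for $S$, which requires solves with $B$. The version used in applications, the Block Galerkin Inverse Iteration (BGII) [6], [8, §5], works instead with the pencil $(W^TAW,W^TBW)$, where $W$ is a basis of the trial subspace. We call the eigenvalues of this pencil *Galerkin values*. It is pointed out in [8] that they need not be real, and the analysis there does not cover BGII.

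Since the limit problem is symmetric, one may hope that non-real values are a transient. In this article we ask whether this is so. The answer depends on the part of the spectrum that is *not* being computed. We take windows consisting of a single cluster, as in the example of [8], and assume a rank condition on $B$. To a wanted eigenvalue of multiplicity $m$ we attach $m$ unwanted eigenvalues $\mu_1\le\dots\le\mu_m$, its *coupling levels*. For generic $B$ they are $\lambda_{p+1},\dots,\lambda_{p+m}$. For starts near $\mathcal E_0$ we prove the following.

- If $m=2$ and $\mu_1<\mu_2$, then for almost every start the two Galerkin values are real from some step on (Theorem 4.4).
- If two levels coincide, for any $m$, then a positive proportion of the starts give non-real values at every step. This proportion stays bounded away from zero as the starts approach $\mathcal E_0$ (Theorem 4.5).

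A multiplicity forced by a symmetry of $A$ and $B$ always falls in the second case. We do not decide the case of $m\ge3$ pairwise distinct levels.

To our knowledge the question has not been considered before. Related work concerns the order of convergence. The correction of one cluster is a block Newton step, whose quadratic convergence for nonsymmetric matrices is known [4, 11]. Cubically convergent methods are studied in [1] for symmetric matrices and in [2] in a two-sided form. Such norm estimates do not determine whether the projected eigenvalues are real.

Our tools come from the spectral theory of one-dimensional operators. We use monotone families of unimodular matrices [3], the estimation of band lengths through the derivative of a rotation number [5, 10], and the removal of resonant parameters [7]. A doubling recurrence of the same type as ours governs the hierarchical Hamiltonian of [9]. We borrow ideas from these works, but prove everything that we use.

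Section 2 defines the algorithm and gives an example. Section 3 studies a matrix squaring recurrence. In Section 4 we reduce BGII exactly to this recurrence and derive the two theorems. Section 5 lists what remains open, and the Appendix contains two longer proofs.

**Notations and general assumptions.** The matrices $A$ and $B$ are real, and arithmetic is exact. The norm is the spectral norm, and $\preceq$ is the usual order on symmetric matrices. Let $n=N-p$. After an orthogonal change of basis,

$$S=\begin{pmatrix}\Lambda&0\\0&D\end{pmatrix},\qquad B=\begin{pmatrix}B_{11}&B_{12}\\B_{12}^T&B_{22}\end{pmatrix},$$

with $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$ and $D=\mathrm{diag}(\lambda_{p+1},\dots,\lambda_N)$. The distinct wanted eigenvalues are $\nu_1<\dots<\nu_s$, with multiplicities $m_1,\dots,m_s$. We put

$$K=B_{11}^{-1}B_{12}$$

and let $K_a$ consist of the $m_a$ rows of $K$ that belong to $\nu_a$. If $A$ is symmetric, then $B$ commutes with $S$ and $K=0$.

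A $p$-dimensional subspace near $\mathcal E_0$ is written $\mathcal W=\mathrm{Im}\binom IV$, where $V=(V_1,\dots,V_s)$ and $V_a$ is $n\times m_a$. The sine of its largest angle with $\mathcal E_0$ is $\delta(\mathcal E_0,\mathcal W)=\|V\|(1+\|V\|^2)^{-1/2}$. Statements about measure refer to Lebesgue measure in $V$. Finally,

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R_\phi=\cos\phi\,I+\sin\phi\,J .$$

## 2. The Block Galerkin Inverse Iteration.

### 2.1. The algorithm.

In [8] the window of a value $\theta_j$ consists of the values $\theta_i$ with $|\theta_i-\theta_j|\le\tilde\delta$. We fix $\tilde\delta>0$ different from all the numbers $|\nu_a-\nu_b|$. Near $\mathcal E_0$ the Galerkin values form $s$ clusters, cluster $a$ consisting of $m_a$ values close to $\nu_a$. Every window is then a union of clusters, and the method takes the following form.

**ALGORITHM 2.1 (BGII).** *Given $\mathcal W^0$, do the following for $k=0,1,\dots$*

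1. *For a basis $W$ of $\mathcal W^k$, form $H=(W^TBW)^{-1}W^TAW$.*
2. *For each $a$, take a real basis $Z_a$ of the invariant subspace of $H$ belonging to cluster $a$. Define $H_a$ by $HZ_a=Z_aH_a$, and let $U_a=WZ_a$.*
3. *Let $\bar U_a$ collect the columns of all $U_b$ with $|\nu_b-\nu_a|<\tilde\delta$.*
4. *Find $Y_a$ and $E_a$ such that*
$$AY_a-BY_aH_a=B\bar U_aE_a,\qquad \bar U_a^TB(Y_a-U_a)=0. \tag{2.1}$$
5. *Let $\mathcal W^{k+1}=\mathrm{Im}(Y_1,\dots,Y_s)$.*

The result does not depend on the bases. To compare with [8], let $H_ax=\theta x$, $u=U_ax$ and $z=(Y_a-U_a)x$. Then (2.1) gives

$$Q(A-\theta B)(u+z)=0,\qquad \bar U_a^TBz=0,$$

where $Q$ is the orthogonal projector onto $(\mathrm{Im}\,B\bar U_a)^\perp$. This is the correction equation of [8]. That paper does not specify the treatment of a non-real $\theta$. We keep it as a shift, and (2.1) does so in real arithmetic.

The usual argument for Newton's method gives local convergence. A superscript $+$ denotes the next iterate.

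**PROPOSITION 2.2.** *Near $V=0$, one step of Algorithm 2.1 is a well-defined real-analytic map, and $V^+=O(\|V\|^2)$.*

*Proof.* Take $W=\binom IV$. Since $H=\Lambda$ at $V=0$, we can normalize $Z_a$ so that its block $a$ is $I$. Then $Z_a$ and $H_a$ are analytic in $V$.

The system (2.1) is square. At $V=0$ its homogeneous form is $(S-\nu_a)Y=\bar U_aE$, $\bar U_a^TBY=0$. Here $\mathrm{Im}\,\bar U_a$ is a sum of eigenspaces of $S$ that includes $\mathrm{Ker}(S-\nu_a)$. The first equation therefore gives $\mathrm{Im}\,Y\subset\mathrm{Im}\,\bar U_a$. The second gives $Y=0$, and then $E=0$.

Thus (2.1) has a unique solution near $V=0$. It is analytic, and equals $(U_a,0)$ at $V=0$. Multiply the first equation by $B^{-1}$ and denote the last $n$ rows of a matrix by $\perp$. We get

$$DY_a^\perp-Y_a^\perp H_a=\bar U_a^\perp E_a=O(\|V\|^2).$$

Hence $Y_a^\perp=O(\|V\|^2)$. The first $p$ rows of $(Y_1,\dots,Y_s)$ are $I+O(\|V\|)$, and the result follows. □

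### 2.2. Example.

Let $N=4$, $p=2$, $d\ge1$, $0<\xi<1$, and

$$S=\mathrm{diag}(0,0,1,d),\qquad B=\begin{pmatrix}I&\xi I\\ \xi I&I\end{pmatrix},\qquad A=BS .$$

Suppose that $d=1$ and $V=xI+yJ$, and put $v=x+iy$. The Galerkin values are $\theta$ and $\bar\theta$, the form of $V$ is preserved, and

$$\theta=\frac{(\xi+\bar v)v}{1+2\xi x+|v|^2},\qquad v^+=-v^2\,\frac{\xi+\bar v}{1+\xi\bar v}.$$

The argument of $-v$ is nearly doubled at each step, so nothing drives $\theta$ to become real.

These special starts form a null set. We shall see, however, that for $d=1$ about 29% of all starts in a small Frobenius ball give non-real values at every step (Remark 4.2). For any $d>1$, almost every start near $\mathcal E_0$ gives non-real values only finitely often.

## 3. Some properties of a squaring recurrence.

Fix $0<q<1$ and $C=\mathrm{diag}(c_1,\dots,c_m)$ with $c_1\ge\dots\ge c_m>0$. We study

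$$G_{k+1}=F_{k+1}G_k^2C,\qquad k\ge0, \tag{3.1}$$

where $G_k$ and $F_k$ depend on an angle $\phi$.

Put $\eta_k=\eta q^k$. We call the sequence $(F_k)_{k\ge0}$ *$\eta$-small* if each $F_k$ is holomorphic in the strip $|\mathrm{Im}\,\phi|<1$, is $2\pi$-periodic, is real for real $\phi$, and satisfies $\|F_k-I\|\le\eta_k$ in the strip. Cauchy's estimate then gives $\|F_k'\|\le\eta_k$ for real $\phi$.

Throughout this section $(F_k)$ is $\eta$-small, and $\eta$ is sufficiently small in terms of $C$ and $q$. The letter $c$ denotes positive constants. These, and the constants in $O(\cdot)$, depend only on $C$ and $q$.

### 3.1. Matrices of order two.

Let $m=2$. Denote by $\mathcal I_k$ the set of $\phi\in\mathbb R/2\pi\mathbb Z$ for which $G_k$ has non-real eigenvalues. On $\mathcal I_k$ their arguments are $\pm\rho_k$, with $0<\rho_k<\pi$. Let

$$\tau=\cosh\Big(\frac16\log\frac{c_1}{c_2}\Big)\ge1 .$$

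**PROPOSITION 3.1.** *Let $G_0=F_0R_\phi g$, where $g$ is a constant real matrix with $\det g>0$. Then $\mathcal I_k$ consists of $2^{k+1}$ open arcs. The function $\rho_k$ maps each of them monotonically onto $(0,\pi)$, and $|\rho_k'|\ge c(2\tau)^k$. Consequently, for every Borel set $\mathcal J\subset(0,\pi)$,*

$$\big|\{\phi\in\mathcal I_k:\rho_k(\phi)\in\mathcal J\}\big|=O(\tau^{-k}|\mathcal J|). \tag{3.2}$$

*The constants do not depend on $g$.*

*Proof.* Divide every matrix by the square root of its determinant. This preserves (3.1) and $\rho_k$, and changes the bounds on $F_k-I$ and $F_k'$ by a constant factor. Now $C=\mathrm{diag}(\gamma,\gamma^{-1})$ with $\gamma=(c_1/c_2)^{1/2}$.

*Positivity of the derivative.* For a family $G(\phi)$ of determinant one, the matrix $\Sigma(G)=G'G^{-1}J^{-1}$ is symmetric. Since $FJF^T=J$ when $\det F=1$, we have

$$\Sigma(FG)=\Sigma(F)+F\Sigma(G)F^T,\qquad \Sigma(R_\phi)=I .$$

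Put $\Sigma_k=\Sigma(G_k)$. Then $\Sigma_0=I+O(\eta)$ and

$$\Sigma_{k+1}=F_{k+1}\hat\Sigma_kF_{k+1}^T,\qquad \hat\Sigma_k=\tilde\Sigma_k+O(\eta_k),\qquad \tilde\Sigma_k=\Sigma_k+G_k\Sigma_kG_k^T .$$

As long as $\Sigma_k\succeq\frac12I$, this gives

$$(1-c\eta_k)\tilde\Sigma_k\preceq\hat\Sigma_k\preceq(1+c\eta_k)\tilde\Sigma_k \tag{3.3}$$

and $\lambda_{\min}(\Sigma_{k+1})\ge(1-c\eta_k)\lambda_{\min}(\Sigma_k)$. Since $\sum\eta_k=O(\eta)$, induction shows that $\Sigma_k\succeq\frac12I$ for all $k$.

*Growth of the derivative.* For positive definite $\Sigma$, let $\|M\|_\Sigma=\|\Sigma^{-1/2}M\Sigma^{1/2}\|$. This is the least $\beta\ge0$ with $M\Sigma M^T\preceq\beta^2\Sigma$. If $\det M=1$, then $\|M^{-1}\|_\Sigma=\|M\|_\Sigma\ge1$.

Put $\beta_k=\|G_k\|_{\Sigma_k}$ and $s_k=(\det\Sigma_k)^{1/2}$. We have $\det\tilde\Sigma_k=(1+\beta_k^2)(1+\beta_k^{-2})s_k^2$, so (3.3) yields

$$s_{k+1}\ge(1-c\eta_k)(\beta_k+\beta_k^{-1})s_k. \tag{3.4}$$

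From $G_k\Sigma_kG_k^T\preceq\beta_k^2\Sigma_k$ we get $G_k\tilde\Sigma_kG_k^T\preceq\beta_k^2\tilde\Sigma_k$. Hence $\|G_k^{-1}\|_{\hat\Sigma_k}\le(1+c\eta_k)\beta_k$. Moreover,

$$\beta_{k+1}=\|F_{k+1}^{-1}G_{k+1}F_{k+1}\|_{\hat\Sigma_k}=\|G_k^2CF_{k+1}\|_{\hat\Sigma_k}.$$

The spectral radius of $CF_{k+1}$ is at least $(1-c\eta_k)\gamma$. For $\gamma>1$ this holds because $\gamma$ is a simple eigenvalue of $C$, and for $\gamma=1$ because the determinant is one. Writing $CF_{k+1}=G_k^{-2}(G_k^2CF_{k+1})$ and taking norms, we obtain

$$\beta_k^2\beta_{k+1}\ge(1-c\eta_k)\gamma. \tag{3.5}$$

Let $y_i=\log\beta_i\ge0$ and $y=\frac13\log\gamma$. Summing the logarithms of (3.5) gives $\sum_{i<k}y_i\ge ky-c$. By convexity, $\log\cosh y_i\ge\log\cosh y+(y_i-y)\tanh y$. As $\cosh y=\tau$, it follows from (3.4) that

$$s_k\ge c(2\tau)^k\quad\text{for all real }\phi. \tag{3.6}$$

*The rotation angle.* Fix a point of $\mathcal I_k$. Conjugation by a constant matrix of determinant one changes $\Sigma_k$ by a congruence and leaves $s_k$ unchanged. We may thus suppose that $G_k=R_{\pm\rho_k}$ at this point. Differentiating $\mathrm{tr}\,G_k=2\cos\rho_k$ gives

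$$-2\rho_k'\sin\rho_k=\mathrm{tr}(\Sigma_kJG_k)=\mp\sin\rho_k\,\mathrm{tr}\,\Sigma_k .$$

Hence $|\rho_k'|=\frac12\mathrm{tr}\,\Sigma_k\ge s_k$. Each component of $\mathcal I_k$ is therefore an arc on which $\rho_k$ is strictly monotone. At its ends $|\mathrm{tr}\,G_k|=2$, so $\rho_k$ maps it onto $(0,\pi)$. In particular it contains exactly one zero of $\mathrm{tr}\,G_k$.

*The number of arcs.* Write the polar decomposition as $G_k=ZR_\psi$, with $Z$ positive definite. Differentiating $\mathrm{tr}(G_kR_\psi^{-1}J)=0$ and using $JZJ=-Z^{-1}$, we find

$$\psi'\,\mathrm{tr}\,Z=\mathrm{tr}(\Sigma_kZ^{-1})>0 .$$

Deforming $F_0,\dots,F_k$, $C$ and $g$ to $I$ deforms the loop $G_k$ into $R_{2^k\phi}$. So $\psi$ increases by $2^{k+1}\pi$ over a period, and $\mathrm{tr}\,G_k=\mathrm{tr}\,Z\cos\psi$ has exactly $2^{k+1}$ zeros. Finally, (3.2) follows from (3.6) by a change of variable on each arc. □

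Inequality (3.5) is the source of the dichotomy. If $c_1>c_2$, two consecutive matrices $G_k$ cannot both be nearly isometric in the metrics defined by their derivatives. The arcs then shrink faster than their number grows. If $c_1=c_2$ there is no such obstruction.

**PROPOSITION 3.2.** *Let $c_1=c_2$, and let $G_0$ be a constant positive multiple of $F_0R_\phi$. Outside a set of $\phi$ of measure $O(\sqrt\eta)$, we have for every $k\ge0$*

$$\phi\in\mathcal I_k,\qquad \sin^2\rho_k\ge\eta_{k+1}/4,\qquad \|G_k\|\le2(\det G_k)^{1/2}.$$

*Proof.* Normalize the determinants as before, so that $C=I$. Remove the angles with $|\sin\phi|<\sqrt{\eta_0}$. For each $k$, remove also the $\phi\in\mathcal I_k$ with $|\sin2\rho_k|<\sqrt{\eta_{k+1}}$. By (3.2), the total measure removed is $O(\sqrt\eta)$.

We use an elementary fact. Let $t$ be small, let $|\sin\alpha|\ge t$, and let $M=R_\alpha+O(t^2)$ be real with determinant one. Then $M=ZR_{\alpha'}Z^{-1}$, with $\sin\alpha'\ne0$ and a real matrix $Z=I+O(t)$. Indeed, the eigenvalues of the normal matrix $R_\alpha$ are at least $2t$ apart. So $M$ has a non-real eigenvalue with an eigenvector $(1,-i)^T+O(t)$, whose real and imaginary parts give $Z$.

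For a remaining $\phi$, apply this fact first to $G_0$. Suppose next that $G_k=Z_kR_{\pm\rho_k}Z_k^{-1}$ with $\|Z_k-I\|\le\frac14$. Then

$$Z_k^{-1}G_{k+1}Z_k=R_{\pm2\rho_k}+O(\eta_{k+1}).$$

Hence $\phi\in\mathcal I_{k+1}$, and we can take $Z_{k+1}=Z_k(I+O(\sqrt{\eta_{k+1}}))$. These corrections sum to $O(\sqrt\eta)$, so the induction continues for all $k$. The two inequalities follow. □

### 3.2. Graded matrices.

Now let $m\ge2$ be arbitrary, and suppose that each ratio $c_j/c_i$ with $i<j$ is either equal to $1$ or at most $q$. Divide $\{1,\dots,m\}$ into consecutive blocks $b=1,2,\dots$ of size one or two, such that $C$ is scalar on each block. Let $r$ be the number of blocks of size two. Let $\Delta(\phi)$ be the block diagonal matrix whose block $b$ is $\eta^{3b}$ or $\eta^{3b}R_\phi$, according to its size.

**PROPOSITION 3.3.** *Let $G_0=\epsilon F_0\Delta(\phi)$, with $\epsilon>0$. Outside a set of $\phi$ of measure $O(\sqrt\eta)$, every $G_k$ has at least $r$ pairs of non-real eigenvalues.*

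The grading decouples the blocks, after which Proposition 3.2 applies to each block of size two. The details are in Appendix A.1.

## 4. Properties of the algorithm.

From now on each window consists of one cluster, so that $\bar U_a=U_a$.

**ASSUMPTION 4.1.** *We have $\tilde\delta<|\nu_a-\nu_b|$ whenever $a\ne b$.*

### 4.1. A normal form.

A Taylor expansion of $V^+$ is not sufficient for our purpose. The singular values of $V$ can decay at very different rates, and a remainder $O(\|V\|^3)$ can then exceed the quantities of interest. We need an exact factorization.

**PROPOSITION 4.2.** *Under Assumption 4.1, there are real-analytic coordinates $X=(X_1,\dots,X_s)=V+O(\|V\|^2)$ near $\mathcal E_0$ in which one step of BGII is*

$$X_a^+=T_aX_aL_a(X)X_a,\qquad a=1,\dots,s. \tag{4.1}$$

*Here $T_a=(D-\nu_a)^{-1}$, and $L_a$ is a real-analytic $m_a\times n$ matrix with $L_a(0)=-K_a(D-\nu_a)$. The Galerkin values of cluster $a$ are the eigenvalues of $\nu_aI-L_a(X)X_a$.*

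The proof is in Appendix A.2. We denote the map (4.1) by $\Phi$.

### 4.2. The coupling levels.

Fix $a$, write $m=m_a$, and suppose that $\mathrm{rank}\,K_a=m$. Column $j$ of $K_a$ belongs to the unwanted eigenvalue $\lambda_{p+j}$. For $i=1,\dots,m$, the *coupling level* $\mu_i$ of $\nu_a$ is the least $\mu$ such that the columns of $K_a$ belonging to eigenvalues $\le\mu$ have rank at least $i$. The levels do not depend on the choice of the orthonormal eigenbasis.

Write $T=T_a=\mathrm{diag}(t_1,\dots,t_n)$, so that $t_1\ge\dots\ge t_n>0$. Let $\kappa=t_1/t_n$, and choose $q\in(0,1)$ at least as large as every ratio $t_j/t_i$ that is less than $1$.

For a constant invertible $Z$, the substitution $X_a\to X_aZ$, $L_a\to Z^{-1}L_a$ preserves (4.1) and the spectrum of $L_aX_a$. We may therefore suppose that $L=L_a(0)$ is in reduced row echelon form. Its pivot columns $j_1<\dots<j_m$ satisfy $\lambda_{p+j_i}=\mu_i$. Put

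$$P_*=(e_{j_1},\dots,e_{j_m}),\qquad C=\mathrm{diag}(c_1,\dots,c_m),\qquad c_i=t_{j_i}=(\mu_i-\nu_a)^{-1}.$$

The entry $(i,j)$ of $C^{-k}LT^k$ is $(t_j/c_i)^kL_{ij}$, and $L_{ij}=0$ for $j<j_i$. Also $LP_*=I$ and $TP_*=P_*C$. Hence there is a matrix $\hat L$ such that

$$C^{-k}LT^k=\hat L+O(q^k),\qquad C^{-k}LT^kP_*=\hat LP_*=I. \tag{4.2}$$

Fix a complex ball $\mathcal B$ around $X=0$ on which all the $L_b$ are holomorphic and Lipschitz, and on which

$$\|\Phi(X)\|\le(q/\kappa)\|X\|. \tag{4.3}$$

**LEMMA 4.3.** *Let $j\ge0$, $X^j\in\mathcal B$, and $X^{k+1}=\Phi(X^k)$ for $k\ge j$. Suppose that $X_a^j=T^jPg_j$, where $P$ is $n\times m$ and $g_j$ is $m\times m$. For $k\ge j$ define*

$$M_k=C^{-k}L_a(X^k)T^kP,\qquad g_{k+1}=g_kC^kM_kg_k,\qquad G_k=M_kg_kC^k .$$

*Then $X_a^k=T^kPg_k$, the matrix $G_k$ is similar to $L_a(X^k)X_a^k$, and*

$$M_k=\hat LP+O\big(q^k\|P-P_*\|+\kappa^k\|X^k\|\,\|P\|\big). \tag{4.4}$$

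*If the $M_k$ are invertible, then $G_k$ satisfies (3.1) with $F_{k+1}=M_{k+1}M_k^{-1}$.*

*Proof.* If $X_a^k=T^kPg_k$, then $L_a(X^k)X_a^k=C^kM_kg_k=C^kG_kC^{-k}$, and (4.1) gives $X_a^{k+1}=T^{k+1}Pg_{k+1}$. Next,

$$G_{k+1}=M_{k+1}g_kC^kM_kg_kC^{k+1}=M_{k+1}M_k^{-1}G_k^2C .$$

By (4.2), $(C^{-k}LT^k-\hat L)P=(C^{-k}LT^k-\hat L)(P-P_*)$. Together with $L_a(X^k)=L+O(\|X^k\|)$, this gives (4.4). □

### 4.3. Disappearance and persistence.

**THEOREM 4.4.** *Suppose that Assumption 4.1 holds and that $\mathrm{rank}\,K_b=m_b$ for every $b$. Let $\nu_a$ be a double eigenvalue with coupling levels $\mu_1<\mu_2$. Then there is $\epsilon_0>0$ such that, for almost every $\mathcal W^0$ with $\delta(\mathcal E_0,\mathcal W^0)<\epsilon_0$, the Galerkin values of cluster $a$ are real for all sufficiently large $k$.*

*Proof.* Let $\mathcal Z$ be the set of real points of $\mathcal B$ whose orbit has non-real values in cluster $a$ infinitely often. It is a Borel set, and $\Phi(\mathcal Z)\subset\mathcal Z$. We show that it is null.

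*Step 1: preimages of null sets under $\Phi$ are null.* For each $b$ choose $P_b$ with $L_b(0)P_b=I$. At $X=t(P_1,\dots,P_s)$, the derivative of $\Phi$ in a direction $\dot X$ has the blocks

$$t\,T_b\big(I+P_bL_b(0)\big)\dot X_b+O(t^2\|\dot X\|).$$

Since $P_bL_b(0)$ is a projector, this derivative is invertible for small $t\ne0$. The Jacobian determinant is analytic, so it vanishes only on a null set. Off that set $\Phi$ is a local diffeomorphism, which proves the claim.

*Step 2: a family of sets on which $\mathcal Z$ is null.* For positive integers $j$ and $\ell$, let $\mathcal R_{j,\ell}$ be the set of real $X$ such that $\|X_b\|<e^{-j^2}$ for $b\ne a$ and

$$X_a=T^jPg,\qquad \hat LP=I,\qquad \|P\|<\ell,\qquad \det g>0,\qquad \|g\|<e^{-j^2}.$$

The pair $(P,g)$ is a smooth coordinate system for $X_a$, since $g=\hat LT^{-j}X_a$.

Given $X\in\mathcal R_{j,\ell}$, replace $g$ by $R_\phi g$ and call the resulting point $X^j(\phi)$. Let $j$ be large in terms of $\ell$. Then, throughout the strip, $X^j(\phi)$ lies in $\mathcal B$ and has norm at most $(q/\kappa)^j$. By (4.3) and (4.4), $M_k=I+O(q^k)$ for $k\ge j$, with a constant depending on $\ell$. The sequence

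$$M_j,\quad M_{j+1}M_j^{-1},\quad M_{j+2}M_{j+1}^{-1},\ \dots$$

is therefore $\eta$-small with $\eta=O(q^j)$. Also $G_j=M_jR_\phi(gC^j)$.

So there is $j(\ell)$ such that Proposition 3.1 applies to $G_j,G_{j+1},\dots$ whenever $j\ge j(\ell)$. The angles for which $G_{j+i}$ has non-real eigenvalues have measure $O(\tau^{-i})$. Here $\tau>1$, because $\mu_1<\mu_2$. By the Borel–Cantelli lemma, $X^j(\phi)\notin\mathcal Z$ for almost every $\phi$.

The maps $g\mapsto R_\phi g$ preserve Lebesgue measure in $g$, as well as the conditions defining $\mathcal R_{j,\ell}$. Fubini's theorem now shows that $\mathcal Z\cap\mathcal R_{j,\ell}$ is null for $j\ge j(\ell)$.

*Step 3: almost every orbit enters these sets.* The analytic function $\det(L_a(X)X_a)$ is not identically zero. By Step 1, for almost every $X^0$ it vanishes at no iterate, and $g_0=\hat LX_a^0$ is invertible.

For such a start apply Lemma 4.3 with $j=0$ and $P=X_a^0g_0^{-1}$. All the $g_k$ are invertible, and $M_k\to I$. Hence

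$$\det g_{k+1}=(\det g_k)^2\det(C^kM_k)>0$$

for large $k$. By quadratic convergence, $X^k$ and $g_k=\hat LT^{-k}X_a^k$ eventually have norm below $e^{-k^2}$. Thus, if $\ell>\|P\|$, we have $X^j\in\mathcal R_{j,\ell}$ for all large $j$.

Up to a null set, $\mathcal Z$ is therefore contained in the union of the sets $\Phi^{-j}(\mathcal Z\cap\mathcal R_{j,\ell})$ with $j\ge j(\ell)$. These countably many sets are null by Steps 1 and 2. □

**THEOREM 4.5.** *Suppose that Assumption 4.1 holds and that $\mathrm{rank}\,K_a=m_a$. Suppose that there are $r\ge1$ disjoint pairs $\{i,i+1\}$ for which the coupling levels of $\nu_a$ satisfy $\mu_i=\mu_{i+1}$. Let $\mathcal P$ be the set of starts for which cluster $a$ contains at least $r$ pairs of non-real Galerkin values at every step $k\ge0$. Then*

$$\liminf_{\epsilon\to0}\ \frac{|\{\mathcal W\in\mathcal P:\delta(\mathcal E_0,\mathcal W)<\epsilon\}|}{|\{\mathcal W:\delta(\mathcal E_0,\mathcal W)<\epsilon\}|}>0 .$$

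*Proof.* Take the given pairs as the blocks of size two in §3.2. Fix $\eta$ so small that the exceptional set of Proposition 3.3 has measure at most $\pi$. Consider the starts

$$X_a^0=\epsilon P\Delta(\phi),\qquad \|P-P_*\|\le\eta',\qquad \|X_b^0\|\le\epsilon\quad(b\ne a),$$

where $P$ and the $X_b^0$ are real and $0<\epsilon\le\eta'$. In the strip, $\|X^0\|=O(\epsilon)$.

Apply Lemma 4.3 with $j=0$ and $g_0=\epsilon\Delta(\phi)$. By (4.2)–(4.4),

$$M_k=\hat LP+O(\eta'q^k),\qquad \hat LP=I+O(\eta').$$

Fix $\eta'$ so small that the sequence $F_0=M_0$, $F_{k+1}=M_{k+1}M_k^{-1}$ is $\eta$-small. Proposition 3.3 shows that, for every choice of $P$ and the $X_b^0$, at least half of the angles give a start in $\mathcal P$.

The set $\mathcal P$ is Borel. By Fubini's theorem there is, for each $\epsilon$, an angle for which at least half of the choices of $P$ and the $X_b^0$ give a start in $\mathcal P$. The linear map $P\mapsto\epsilon P\Delta(\phi)$ has determinant $\epsilon^{nm}(\det\Delta)^n$, which does not depend on $\phi$. So $\mathcal P$ contains a set of measure at least $c\epsilon^{np}$ inside a ball of radius $O(\epsilon)$. This property is preserved by the change of coordinates from $X$ to $V$. □

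For a double eigenvalue the hypotheses on the levels in the two theorems are complementary. For generic $B$ they can be read from the spectrum alone.

**COROLLARY 4.6.** *Fix $S$, with $n\ge\max_bm_b$, and let Assumption 4.1 hold. Let $\nu_a$ be a double eigenvalue. For all symmetric positive definite $B$ outside a proper algebraic subset, with $A=BS$, the following are equivalent:*

(i) *for almost every start near $\mathcal E_0$, the Galerkin values of cluster $a$ are eventually real;*

(ii) $\lambda_{p+1}<\lambda_{p+2}$.

*Proof.* Exclude the $B$ for which the first $m_b$ columns of some $K_b$ are dependent. This is a proper algebraic condition, since we can take $B_{11}=I$ and any small $B_{12}$. For the remaining $B$ the rank conditions hold and $\mu_i=\lambda_{p+i}$. Apply Theorems 4.4 and 4.5. □

**COROLLARY 4.7.** *Let Assumption 4.1 hold. Suppose that a group of orthogonal matrices commutes with $A$ and $B$ and acts irreducibly, over $\mathbb R$, on $\mathrm{Ker}(S-\nu_a)$. If $m_a\ge2$ and $K_a\ne0$, then the conclusion of Theorem 4.5 holds with $r=\lfloor m_a/2\rfloor$.*

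*Proof.* The group preserves every eigenspace of $S$, and $K_a$ intertwines its actions on $\mathcal E_0^\perp$ and $\mathrm{Ker}(S-\nu_a)$. The image under $K_a$ of an eigenspace of $D$ is invariant, so it is zero or the whole of $\mathrm{Ker}(S-\nu_a)$. Hence $\mathrm{rank}\,K_a=m_a$ and all the levels coincide. □

**REMARK 4.1.** Let $m_a=2$, and let all the rank conditions hold. Neither theorem can then be explained by a finite transient or by continuity.

First, the sets $\mathcal I_k$ of Proposition 3.1 are never empty. Using the circles of Step 2 as starts, we find non-real values at any prescribed step, from starts arbitrarily close to $\mathcal E_0$.

Second, the set $\mathcal P$ has no interior point near $\mathcal E_0$. Steps 1 and 3 and the construction of the circles do not use $\mu_1<\mu_2$. An open subset of $\mathcal P$ would contain a start as in Step 3 at which every $\Phi^j$ is a local diffeomorphism. For large $j$, a fixed arc of the circle through $X^j$ would then lie in every $\mathcal I_k$. This is impossible, because the components of $\mathcal I_k$ have length $O(2^{-k})$.

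**REMARK 4.2.** In the example of §2.2 we have $K=\xi I$, $\mu_1=1$ and $\mu_2=d$. For $d=1$, the proportion of the ball $\|V\|_F<\epsilon$ occupied by $\mathcal P$ tends to $1-1/\sqrt2$.

Indeed, in the coordinates of Proposition 4.2, $T_1=I$ and $L_1(0)=-\xi I$. The matrices $h_k=L_1(X^k)X^k$ satisfy

$$h_0=(I+O(\epsilon))(-\xi X^0),\qquad h_{k+1}=L_1(X^{k+1})L_1(X^k)^{-1}h_k^2 .$$

If the fixed matrix $-\xi X^0/\epsilon$ has distinct real eigenvalues, so has $h_0$ for small $\epsilon$. The matrices with non-real eigenvalues are smoothly parametrized as $tZR_\phi Z^{-1}$, with $t>0$, $\sin\phi\ne0$ and $Z$ symmetric positive definite of determinant one. For fixed $t$ and $Z$, conjugate by $Z$ and apply Proposition 3.2 with $\eta=O(\epsilon)$. The measure of the angles that do not give a start in $\mathcal P$ tends to zero.

By dominated convergence, the limiting proportion is that of the matrices $(x_{ij})$ in a Frobenius ball with

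$$(x_{11}-x_{22})^2+(x_{12}+x_{21})^2<(x_{12}-x_{21})^2 .$$

This is a double cone of half-angle $\pi/4$ in three orthogonal coordinates, and its proportion is $1-\cos(\pi/4)$.

## 5. Concluding remarks.

BGII converges locally whether or not the Galerkin values are real. Under the hypotheses of Corollary 4.7, however, no accuracy of the start and no number of steps guarantees a real projected spectrum. An analysis or implementation intended for problems with symmetry has to allow for conjugate pairs, for instance through (2.1). Theorem 4.4 is asymptotic, and by Remark 4.1 it gives no guarantee for the few steps that are visible in floating point arithmetic.

Two cases are not settled here. The first is an eigenvalue of multiplicity at least three with pairwise distinct levels. The reduction to (3.1) still holds, but Proposition 3.1 relies on the identity $GJG^T=(\det G)J$, which is special to order two. The second is a window that contains several distinct eigenvalues. Proposition 2.2 still applies, but the clusters then interact at leading order, and the normal form (4.1) has to be replaced.

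## Appendix A. Some proofs.

### A.1. Proof of Proposition 3.3.

We use block factorizations $\mathsf L\mathsf D\mathsf U$, with $\mathsf L$ unit lower triangular, $\mathsf D$ diagonal and $\mathsf U$ unit upper triangular in the block sense. Near the identity the three factors are holomorphic and Lipschitz functions of the matrix, and they are real for real matrices.

For an invertible block diagonal matrix $\Theta$ with blocks $\Theta_b$, let

$$\omega(\Theta)=\max_{b<b'}\|\Theta_{b'}\|\,\|\Theta_b^{-1}\|,$$

with $\omega=0$ if there is only one block. For bounded $\mathsf L$ and $\mathsf U$,

$$\Theta\mathsf L\Theta^{-1}=I+O(\omega(\Theta)),\qquad \Theta^{-1}\mathsf U\Theta=I+O(\omega(\Theta)). \tag{A.1}$$

*Factorization of $G_k$.* We construct, in the whole strip, factorizations $G_k=\mathsf L_k\Delta_k\mathsf U_k$ such that

$$\|\mathsf L_k-I\|\le\sqrt\eta,\qquad \|\mathsf U_k-I\|\le\sqrt\eta,\qquad \omega(\Delta_k)\le\eta_k^2. \tag{A.2}$$

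For $k=0$, factor $F_0=\mathsf L_0\mathsf D_0''\mathsf U''$. Take $\Delta_0=\epsilon\mathsf D_0''\Delta$ and $\mathsf U_0=\Delta^{-1}\mathsf U''\Delta$. Then $\mathsf L_0=I+O(\eta)$, while $\omega(\Delta_0)$ and $\mathsf U_0-I$ are $O(\eta^3)$.

Assume (A.2) up to the index $k$. Factor $\mathsf U_k\mathsf L_k=\mathsf L'\mathsf D_k\mathsf U'$, and put

$$\tilde{\mathsf L}=\Delta_k\mathsf L'\Delta_k^{-1},\qquad \hat\Delta=\Delta_k\mathsf D_k\Delta_k,\qquad \tilde{\mathsf U}=\Delta_k^{-1}\mathsf U'\Delta_k .$$

Then $G_k^2=\mathsf L_k\tilde{\mathsf L}\hat\Delta\tilde{\mathsf U}\mathsf U_k$. By (A.1), $\tilde{\mathsf L}$ and $\tilde{\mathsf U}$ are $I+O(\eta_k^2)$.

Now factor $F_{k+1}\mathsf L_k\tilde{\mathsf L}=\mathsf L_{k+1}\mathsf D_{k+1}''\mathsf U''$. This matrix is $\mathsf L_k+O(\eta_k)$, so

$$\mathsf L_{k+1}=\mathsf L_k+O(\eta_k),\qquad \mathsf D_{k+1}''=I+O(\eta_k).$$

We obtain $G_{k+1}=\mathsf L_{k+1}\Delta_{k+1}\mathsf U_{k+1}$, where

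$$\Delta_{k+1}=\mathsf D_{k+1}''\hat\Delta C,\qquad \mathsf U_{k+1}=C^{-1}(\hat\Delta^{-1}\mathsf U''\hat\Delta)\tilde{\mathsf U}\mathsf U_kC .$$

Both $\omega(\hat\Delta)$ and $\omega(\Delta_{k+1})$ are $O(\eta_k^4)$, hence at most $\eta_{k+1}^2$. Therefore

$$\mathsf U_{k+1}=C^{-1}\mathsf U_kC+O(\eta_k^2).$$

An entry $u_k$ of $\mathsf U_k$ above the diagonal thus satisfies $u_{k+1}=\chi u_k+O(\eta^2q^{2k})$, where $\chi=1$ or $0<\chi\le q$. In the second case, summation gives $u_k=O(\eta^2q^k)$. In both cases $u_{k+1}-u_k=O(\eta_k)$.

Summing the increments shows that $\mathsf L_{k+1}$ and $\mathsf U_{k+1}$ are $I+O(\eta)$, which completes the induction. We have also obtained $\mathsf D_k=I+O(\eta)$ and $\mathsf D_{k+1}-\mathsf D_k=O(\eta_k)$.

*The decoupled recurrence.* The block diagonal matrices $\Gamma_k=\mathsf D_k\Delta_k$ satisfy

$$\Gamma_0=\epsilon\,\mathsf D_0\mathsf D_0''\Delta(\phi),\qquad \Gamma_{k+1}=\big(\mathsf D_{k+1}\mathsf D_{k+1}''\mathsf D_k^{-1}\big)\Gamma_k^2C .$$

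Each block of size two therefore obeys (3.1) with scalar $C$ and a $c\eta$-small sequence, where we may take $c\ge1$. Remove the $r$ exceptional sets given by Proposition 3.2.

Fix a remaining real $\phi$, an index $k$, and a block $b$ of size two. Then $\Gamma_{k,b}=\varrho_b\hat\Gamma$, where $\varrho_b>0$ and $\|\hat\Gamma^{\pm1}\|\le2$. The eigenvalues of $\hat\Gamma$ are $e^{\pm i\rho}$, with $0<\rho<\pi$ and $\sin^2\rho\ge\eta_{k+1}/4$.

*The eigenvalues of $G_k$.* The matrix $G_k$ is similar to $M\Delta_k$, where $M=\mathsf U_k\mathsf L_k$. For $\frac12\le|z|\le2$, consider $M\Delta_k-\varrho_bzI$. Multiply its block column $b'$ on the right by $\Delta_{k,b'}^{-1}$ if $b'\le b$, and by $-(\varrho_bz)^{-1}$ if $b'>b$. Let $f(z)$ be the determinant of the result.

We have $\varrho_b\Delta_{k,b}^{-1}=\hat\Gamma^{-1}\mathsf D_{k,b}$. By (A.2), up to errors $O(\eta_k^2)$:

- the block columns $b'<b$ are those of $M$;
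- block column $b$ is that of $M$, with $z\hat\Gamma^{-1}\mathsf D_{k,b}$ subtracted from its diagonal block;
- the block columns $b'>b$ are those of $I$.

The successive block pivots of $M$ are the $\mathsf D_{k,b'}$. Hence

$$f(z)=\Big(\prod_{b'\le b}\det\mathsf D_{k,b'}\Big)(z-e^{i\rho})(z-e^{-i\rho})+O(\eta_k^2).$$

On the circle $|z-e^{i\rho}|=\frac12\sin\rho$, the first term has modulus at least $c\eta_k$. By Rouché's theorem, $f$ has a zero inside this circle. So $G_k$ has a non-real eigenvalue with modulus between $\varrho_b/2$ and $3\varrho_b/2$.

For two blocks $b<b'$ of size two, $\varrho_{b'}/\varrho_b=O(\eta_k^2)$. The $r$ conjugate pairs so obtained are therefore distinct. □

### A.2. Proof of Proposition 4.2.

Fix $a$. Replacing $A$ by $A-\nu_aB$, we may suppose that $\nu_a=0$. Place block $a$ first, and denote the other wanted blocks together by $a'$. The symbol $\mathcal O_0$ stands for any real-analytic matrix function of $V$ near $0$, and $\mathcal O_1$ for any such function that vanishes at $0$.

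*The Galerkin step.* For $W=\binom IV$ we have $SW=W\Lambda+\binom0I(DV-V\Lambda)$. Hence

$$H=\Lambda+K(V)(DV-V\Lambda),\qquad K(V)=(W^TBW)^{-1}W^TB\binom0I,\qquad K(0)=K .$$

In particular $H_{aa}=K_a(V)DV_a$, $H_{a'a}=K_{a'}(V)DV_a$ and $H_{aa'}=\mathcal O_1$. The block $H_{a'a'}$ is invertible near $V=0$.

Write $Z_a=\binom IZ$, where $Z=\mathcal O_1$. The equation $HZ_a=Z_aH_a$ gives

$$H_a=H_{aa}+H_{aa'}Z,\qquad (H_{a'a'}-ZH_{aa'})Z=ZH_{aa}-H_{a'a}.$$

The second relation shows that $Z=\mathcal O_0V_a$. The first then gives

$$H_a=\tilde L(V)V_a,\qquad \tilde L(V)=K_aD+\mathcal O_1. \tag{A.3}$$

With respect to the splitting $\mathbb R^N=\mathbb R^{m_a}\oplus\mathbb R^{N-m_a}$,

$$U_a=\binom I{\hat V},\qquad \hat V=\binom Z{V_a+V_{a'}Z}=\Psi(V)V_a .$$

Here $\Psi$ is analytic, and the last $n$ rows of $\Psi(0)$ form the identity.

*The correction step.* In the same splitting, $S=\mathrm{diag}(0,\hat D)$ with $\hat D$ diagonal and invertible. Write $Y_a=\binom y{\hat Y}$. By the proof of Proposition 2.2, $y=I+\mathcal O_1$ and $\hat Y=\mathcal O_1$.

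The first equation in (2.1) gives $E_a=-yH_a$ and

$$\hat D\hat Y=(\hat Y-\hat Vy)H_a. \tag{A.4}$$

By (A.3), this implies $\hat Y=\mathcal O_1V_a$. The second equation in (2.1) gives $y-I=\mathcal O_0(\hat Y-\hat V)$, because $U_a^TB\binom I0$ is invertible. Thus $y-I=\mathcal O_0V_a$, and

$$\hat Y-\hat Vy=\hat Y-\hat V-\hat V(y-I)=(-\Psi(0)+\mathcal O_1)V_a .$$

Substitution in (A.4) yields $\hat Y=(-\hat D^{-1}\Psi(0)+\mathcal O_1)V_aH_a$.

The columns of $Y_a$ lie in $\mathrm{Im}\binom I{V^+}$, which means that $V_a^+y=(-V_{a'}^+,\ I)\hat Y$. Since $V^+=\mathcal O_1$, we conclude that

$$V_a^+\,y(V)=-\tilde T(V)V_aH_a,\qquad \tilde T(V)=T_a+\mathcal O_1. \tag{A.5}$$

*The change of coordinates.* Extend all these functions to a small complex ball on which $\|V^+\|\le\vartheta\|V\|$, where $\vartheta\|T_a\|\|T_a^{-1}\|<1$. Let $V^0=V,V^1,\dots$ be the iterates, and define

$$\Xi(V)=\lim_{k\to\infty}T_a^{-k}\tilde T(V^{k-1})\cdots\tilde T(V^0),\qquad \Omega(V)=\lim_{k\to\infty}y(V^0)^{-1}\cdots y(V^k)^{-1}.$$

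The successive factors in these products are $T_a^{-k-1}\tilde T(V^k)T_a^k$ and $y(V^k)^{-1}$. They differ from $I$ by at most a geometrically decreasing multiple of $\|V\|$. Both limits are therefore uniform, and both are of the form $I+\mathcal O_1$. By construction,

$$\Xi(V^+)\tilde T(V)=T_a\Xi(V),\qquad \Omega(V^+)=y(V)\Omega(V).$$

Put $X_a=\Xi(V)V_a\Omega(V)$. Doing this for every $a$ defines $X=V+O(\|V\|^2)$, a local analytic change of coordinates. By (A.5) and (A.3),

$$X_a^+=T_aX_a\,(-\Omega^{-1}H_a\Omega),\qquad -\Omega^{-1}H_a\Omega=(-\Omega^{-1}\tilde L\,\Xi^{-1})X_a .$$

The proposition follows with $L_a=-\Omega^{-1}\tilde L\,\Xi^{-1}$, expressed as a function of $X$. □
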